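# A short proof of reversibility for Monte Carlo sampling with steered collective variable updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo moves that steer a collective variable (CV) to a proposed value can connect metastable states in a single iteration. Schönle, Carbone, Gabrié, Lelièvre and Stoltz recently formulated such a sampler for non-linear CVs and underdamped Langevin dynamics, and derived its reversibility from a discrete Jarzynski–Crooks equality. Here, we give a shorter proof whose only outside inputs are the area and co-area formulas. Once the Gaussian noises are included in the state, the move is a measure-preserving involution and the work is its change of energy. The same proof covers arbitrary time steps with a reversibility check, and allows the Fixman force to be left out of the dynamics.

## I. Introduction

Markov chains built from local moves rarely cross the barriers between metastable states. One remedy is to propose a distant value of a collective variable (CV), steer the system to that value, and accept or reject the result according to the work performed [1–4]. Schönle et al. [5] specified this procedure for non-linear CVs and underdamped Langevin dynamics. Their main theorem, Theorem II.3, states that the resulting chain is reversible for the Boltzmann–Gibbs measure.

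Their proof, the only one known to us, has five parts. It expresses free energy differences through constrained partition functions, compares the laws of a forward and a backward process, and shows with differential forms that RATTLE with moving constraints is symplectic. It then invokes a Jarzynski–Crooks equality on path space, whose proof is referred to Theorem 5.5 of Ref. [6]. Finally, it combines these facts by conditioning on the endpoints.

Hybrid Monte Carlo [7] has a much shorter justification, since it is a Metropolis test applied to a measure-preserving involution [8, 9]. Several known ideas help to bring noise into this picture. A partial momentum refreshment is a rotation of the pair formed by the momentum and the noise [10]. A stochastic evolution can be made invertible by including the heat bath [11] or the random numbers [12] in the state. Without constraints or steering, a Metropolis test on a whole Langevin trajectory is analyzed in Ref. [13].

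Concerning constraints, Zappa, Holmes-Cerfon and Goodman [14] observed that the forward and reverse projections of a random walk on a fixed submanifold have equal Jacobians. They also introduced the reversibility check, which was extended to RATTLE in Ref. [15]. Their geometric viewpoint is related to the symplectic one in Ref. [16]. Describing an integrator step by its two positions, as we do below, is standard in discrete mechanics [17].

In the present article, we combine these ideas into a direct proof of the theorem of Ref. [5]. Two observations suffice. First, the implicit, projected thermostat is one half of an orthogonal map. Second, the Jacobian identity of Ref. [14] still holds when the two points lie on different level sets, and it gives measure preservation for steered RATTLE. No free energy, symplectic form or fluctuation identity is needed, and no result of Refs. [5, 6] is used.

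We recall the setting in Section II A and the algorithm in Section II B. The theorem is stated in Section II C, and the variables are normalized in Section II D. Section III gives two variants, and Section IV concludes. The theorem is proved in Appendix A and the variants in Appendix B.

## II. Sampling by steering a non-linear collective variable

### A. Target measure and collective variable

The target is the probability measure
$$\nu(\mathrm dq)=\mathcal Z^{-1}e^{-\beta V(q)}\,\mathrm dq$$
on $\mathbb R^d$, with $\beta>0$ and $V$ of class $C^1$. The CV is a $C^2$ map $\xi:\mathbb R^d\to\mathbb R^\ell$, with $\ell<d$ and level sets $\Sigma(z)=\{q:\xi(q)=z\}$. Fix a symmetric positive definite mass matrix $M$. As in Ref. [5], the Gram matrix
$$G(q)=\nabla\xi(q)^\top M^{-1}\nabla\xi(q)$$
is assumed invertible for all $q$. The momentum projector, the potential with Fixman term and the corresponding Hamiltonian are
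$$P_M=\mathrm{Id}-\nabla\xi\,G^{-1}\nabla\xi^\top M^{-1},\qquad \widetilde V=V+\frac1{2\beta}\log\det G,\qquad \widetilde H(q,p)=\widetilde V(q)+\frac12p^\top M^{-1}p .$$

### B. The algorithm

Fix a time step $\Delta t>0$, a friction $\gamma\ge0$ and a Markov transition density $\rho(a,b)$ on $\mathbb R^\ell$. All data of the algorithm, including the solver below and its domain, are understood to be Borel in all their arguments.

#### 1. Schedule

Each pair of endpoints $(a,b)$ comes with a number of steps $K=K^{ab}=K^{ba}$ and with CV positions and velocities $(z_k^{ab},v_k^{ab})_{0\le k\le K}$. They satisfy
$$z_0^{ab}=a,\qquad z_K^{ab}=b,\qquad z_k^{ba}=z_{K-k}^{ab},\qquad v_k^{ba}=-v_{K-k}^{ab},\tag{II.1}$$
and
$$v_0^{ab}=v_K^{ab}=0.\tag{II.2}$$

#### 2. Constrained dynamics

A *thermostat step* with noise $g\in\mathbb R^d$ keeps $q$ fixed and replaces $p$ by the solution $p'$ of
$$p'=p-\frac{\gamma\Delta t}{4}P_M(q)P_M(q)^\top M^{-1}(p+p')+\sqrt{\frac{\gamma\Delta t}{\beta}}\,P_M(q)\,g.\tag{II.3}$$

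The $k$-th *RATTLE step* starts from $(q,p)$ with $\xi(q)=z_k^{ab}$ and $\nabla\xi(q)^\top M^{-1}p=v_k^{ab}$. With the force $F=-\nabla\widetilde V$, it looks for $(q',p')$ and multipliers $\lambda,\lambda'\in\mathbb R^\ell$ such that
$$\begin{cases}
\bar p=p+\frac{\Delta t}2F(q)+\nabla\xi(q)\lambda,\\[2pt]
q'=q+\Delta t\,M^{-1}\bar p, & \xi(q')=z_{k+1}^{ab},\\[2pt]
p'=\bar p+\frac{\Delta t}2F(q')+\nabla\xi(q')\lambda', & \nabla\xi(q')^\top M^{-1}p'=v_{k+1}^{ab}.
\end{cases}\tag{II.4}$$
This system may have several solutions or none. The solver is a partially defined map $R_k^{ab}:(q,p)\mapsto(q',p')$ that returns a solution wherever it is defined.

#### 3. One iteration

Given $Q_n$, set $a=\xi(Q_n)$ and proceed as follows.

**Step 1.** Draw $b$ with density $\rho(a,\cdot)$.

**Step 2.** Set $q^0=Q_n$ and $p^0=P_M(q^0)\widetilde p$, where $\widetilde p\sim\mathcal N(0,\beta^{-1}M)$. Independently, draw i.i.d. standard Gaussian vectors $g_1,\dots,g_{2K}$ in $\mathbb R^d$. For $k=0,\dots,K-1$, apply a thermostat step, a RATTLE step and a thermostat step:
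$$(q^k,p^k)\xrightarrow{\ g_{2k+1}\ }(q^k,p^{k+1/4})\xrightarrow{\ R_k^{ab}\ }(q^{k+1},p^{k+3/4})\xrightarrow{\ g_{2k+2}\ }(q^{k+1},p^{k+1}).$$
Record the work
$$\mathcal W=\sum_{k=0}^{K-1}\Big[\widetilde H(q^{k+1},p^{k+3/4})-\widetilde H(q^k,p^{k+1/4})\Big].\tag{II.5}$$

**Step 3.** Set $Q_{n+1}=q^K$ with probability $\min\{1,\,e^{-\beta\mathcal W}\rho(b,a)/\rho(a,b)\}$, and $Q_{n+1}=Q_n$ otherwise.

### C. Reversibility of the algorithm

Call a RATTLE step $R_k^{ab}(q,p)=(q',p')$ *retraceable* if
$$R_{K-1-k}^{ba}(q',-p')=(q,-p).\tag{II.6}$$
By (II.1), the point $(q,-p)$ always solves the equations of this reverse step. The condition only asks that the solver select it. The *checked algorithm* is the one above, with the additional rule that a proposal is rejected unless all its RATTLE steps are defined and retraceable.

**Theorem II.1.** *For every $\Delta t>0$ and $\gamma\ge0$, the checked algorithm is reversible with respect to $\nu$. In particular, if the RATTLE steps are almost surely defined and retraceable when $Q_n\sim\nu$, then the algorithm of Section II B is reversible with respect to $\nu$ without any check.*

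The proof is given in Appendix A.

*Remark II.2.* The second assertion is Theorem II.3 of Ref. [5]. That theorem is proved under the standing assumption, made in Appendix B 2 of that paper, that the backward RATTLE flow inverts the forward one at all visited configurations. The backward flow is the forward flow with exchanged endpoints and reversed momenta, so this assumption is (II.6). Reversibility checks are left there for future work.

### D. A normalized version of the algorithm

We remove $M$ and $\beta$ by the linear change of variables
$$\hat q=M^{1/2}q,\qquad \hat p=\sqrt\beta\,M^{-1/2}p,\qquad \hat v=\sqrt\beta\,v,\qquad h=\Delta t/\sqrt\beta,$$
with $\hat\xi(\hat q)=\xi(q)$, $\hat V(\hat q)=\beta V(q)$ and $\hat F(\hat q)=\beta M^{-1/2}F(q)$. Then $\nabla\hat\xi=M^{-1/2}\nabla\xi$, so $G$ is unchanged. The matrix $P=M^{-1/2}P_MM^{1/2}$ is the Euclidean orthogonal projector onto $\ker\nabla\hat\xi^\top$.

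Substituting and dropping the hats, we find that the target, the law of $p^0$, the system (II.4) and the acceptance rule take their original form with $M=\mathrm{Id}$, $\beta=1$ and time step $h$. The thermostat (II.3) becomes
$$p'=p-BB^\top(p+p')+2Bg,\qquad\text{with}\quad \nabla\xi^\top B=0.\tag{II.7}$$
Here $B=B(q)=\frac12\sqrt{\gamma\Delta t}\,P(q)M^{-1/2}$, with the original $M$. Reversibility is unaffected by this change of variables, and both appendices use the normalized version.

## III. Two variants of the algorithm

The proof uses no property of $F$ other than measurability, and it uses (II.2) only to identify the law of the initial momentum. This gives the following statement, written in the original variables.

**Corollary III.1.** *Theorem II.1 remains true under either or both of the following changes.*

1. *The force $F$ in (II.4) is any Borel vector field, the work still being computed with $\widetilde H$.*
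2. *Condition (II.2) is dropped, the initial momentum is $p^0=P_M(q^0)\widetilde p+\nabla\xi(q^0)G(q^0)^{-1}v_0$, and $\mathcal W$ is replaced by*
$$\mathcal W-\tfrac12v_K^\top G(q^K)^{-1}v_K+\tfrac12v_0^\top G(q^0)^{-1}v_0,\qquad v_k=v_k^{ab}.\tag{III.1}$$

The freedom in the first variant is familiar from hybrid Monte Carlo [7, 16]. Here it permits the choice $F=-\nabla V$, which requires no second derivative of $\xi$. The Fixman term must still be kept in the work.

In the second variant, the correction vanishes when $G$ is constant and $v_0=v_K$. This recovers Remark II.2 of Ref. [5].

## IV. Conclusion and outlook

The steered sampler is reversible for the same reason as hybrid Monte Carlo, once the noises are counted among the variables. The Fixman term is the co-area factor, and the work is the change of the total energy of the system and the noises. One argument covers every friction, including $\gamma=0$.

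As in Ref. [5], the constraints are taken to be solved exactly, and irreducibility is a separate question. We have not studied how the variants of Section III affect the acceptance rate.

## Appendix A: Proof of the reversibility of the algorithm

We fix the measures in Section A 1, treat the two kinds of step in Section A 2, and prove Theorem II.1 in Section A 3.

### 1. Notation

Let $\sigma$ denote the $(d-\ell)$-dimensional surface measure in $\mathbb R^d$. Set
$$A(q,v)=\{p:\nabla\xi(q)^\top p=v\},\qquad X(z,v)=\{(q,p):q\in\Sigma(z),\ p\in A(q,v)\}.$$
The affine space $A(q,v)$ is parallel to $A(q,0)$, the tangent space at $q$ to the level set of $\xi$. We equip $X(z,v)$ with the measure $m$ defined by
$$\int f\,\mathrm dm=\int_{\Sigma(z)}\int_{A(q,v)}f(q,p)\,\sigma(\mathrm dp)\,\sigma(\mathrm dq).$$

We use two classical formulas [18], valid for Borel $f\ge0$. The *co-area formula* reads
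$$\int_{\mathbb R^d}f\,\mathrm dq=\int_{\mathbb R^\ell}\int_{\Sigma(z)}f\,(\det G)^{-1/2}\,\mathrm d\sigma\,\mathrm dz.\tag{A.1}$$
The *area formula* concerns a $C^1$ map $\psi$ between $(d-\ell)$-dimensional submanifolds of $\mathbb R^d$. If $\psi$ is injective on a Borel set $C$, then
$$\int_{\psi(C)}f\,\mathrm d\sigma=\int_C(f\circ\psi)\,|\det D\psi|\,\mathrm d\sigma.\tag{A.2}$$
The determinant is taken in orthonormal bases of the tangent spaces and is allowed to vanish.

### 2. Properties of the elementary steps

#### a. The thermostat step

**Lemma A.1.** *Fix $q$ and let $B=B(q)$. The equations*
$$p'-p=B(g+g'),\qquad g-g'=B^\top(p+p')\tag{A.3}$$
*define an orthogonal map $\Theta_q:(p,g)\mapsto(p',g')$ of $\mathbb R^{2d}$, in which $p'$ is the output of the thermostat (II.7). It maps each $A(q,v)\times\mathbb R^d$ onto itself, preserves $\sigma(\mathrm dp)\,\mathrm dg$ there, and satisfies*
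$$\Theta_q(-p',g')=(-p,g).\tag{A.4}$$

*Proof.* Eliminating $g'$ from (A.3) gives (II.7), which has a unique solution because $\mathrm{Id}+BB^\top$ is positive definite. The resulting linear map is orthogonal, since
$$|p'|^2-|p|^2=(p+p')^\top B(g+g')=|g|^2-|g'|^2 .$$
As $\nabla\xi^\top B=0$, it sends the affine space $A(q,v)\times\mathbb R^d$ into itself. Being an isometry, it is onto and preserves the measure. Finally, (A.3) is invariant under the substitution $(p,g,p',g')\to(-p',g',-p,g)$, which proves (A.4). ∎

#### b. The RATTLE step

Fix $a,b,k$, and write $R=R_k^{ab}$, a partial map from $X(z,v)$ to $X(z',v')$. Let $D$ be the Borel set of points from which this step is defined and retraceable, and let $D'=R(D)$.

Condition (II.6) is symmetric in the two steps it involves, so the reverse of a retraceable step is retraceable. Thus $D'$ is the retraceable set of $R_{K-1-k}^{ba}$ with momenta reversed. In particular $D'$ is Borel, and $R:D\to D'$ is a bijection with a Borel inverse given by (II.6).

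**Lemma A.2.** *The bijection $R:D\to D'$ preserves $m$.*

*Proof.* We describe a step by its two positions. In (II.4) we have $\bar p=(q'-q)/h$, and the two multiplier terms are orthogonal to $A(q,v)$ and $A(q',v')$ respectively. With $\operatorname{proj}$ denoting orthogonal projection, it follows that
$$\begin{aligned}
p&=\pi(q,q'):=\operatorname{proj}_{A(q,v)}\Big(\frac{q'-q}h-\frac h2F(q)\Big),\\
p'&=\pi'(q,q'):=\operatorname{proj}_{A(q',v')}\Big(\frac{q'-q}h+\frac h2F(q')\Big).
\end{aligned}$$
Let $C$ be the Borel set of pairs $(q,q')\in\Sigma(z)\times\Sigma(z')$ such that $(q,\pi)\in D$ and $R(q,\pi)=(q',\pi')$. The map $(q,q')\mapsto(q,\pi)$ is a bijection from $C$ onto $D$. Composing it with $R$ shows that $(q,q')\mapsto(q',\pi')$ is a bijection from $C$ onto $D'$.

For fixed $q$, the map $\pi(q,\cdot):\Sigma(z')\to A(q,v)$ is the restriction of an affine map with linear part $P(q)/h$. For fixed $q'$, the map $\pi'(\cdot,q'):\Sigma(z)\to A(q',v')$ is the restriction of an affine map with linear part $-P(q')/h$. Let the columns of $U$ and $U'$ be orthonormal bases of $A(q,0)$ and $A(q',0)$. In these bases, the two differentials have matrices
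$$h^{-1}U^\top U'\qquad\text{and}\qquad -h^{-1}U'^\top U .$$
These are transposes up to sign, so their determinants have the same absolute value $J(q,q')$. This is the observation of Ref. [14].

Now apply (A.2) on the slices of $C$, first at fixed $q$ and then at fixed $q'$. By Tonelli's theorem, for every Borel $f\ge0$,
$$\int_Df\circ R\,\mathrm dm=\iint_Cf\big(q',\pi'(q,q')\big)\,J(q,q')\,\sigma(\mathrm dq)\,\sigma(\mathrm dq')=\int_{D'}f\,\mathrm dm.\qquad∎$$

### 3. Proof of reversibility

Let $Q_n\sim\nu$. Collect the inputs of Step 2 into
$$\omega=(q^0,p^0,g_1,\dots,g_{2K})\in X(a,0)\times\mathbb R^{2Kd},$$
and write $\mathrm d\omega$ for the product of $m$ and Lebesgue measure. Define the total energy
$$E(q,p,g_1,\dots,g_{2K})=\widetilde H(q,p)+\frac12\sum_{j=1}^{2K}|g_j|^2 .$$
The momentum $p^0$ is a standard Gaussian on $A(q^0,0)$, and $e^{-V}(\det G)^{-1/2}=e^{-\widetilde V}$. By (A.1), the law of $(a,b,\omega)$ is therefore
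$$c_K\,\rho(a,b)\,e^{-E(\omega)}\,\mathrm d\omega\,\mathrm da\,\mathrm db,\qquad c_K=\mathcal Z^{-1}(2\pi)^{-(d-\ell)/2-Kd}.\tag{A.5}$$

Let $\Omega_{ab}$ be the set of inputs for which every RATTLE step is defined and retraceable. For $\omega\in\Omega_{ab}$, run Step 2 and overwrite each noise $g_j$, as it is used, by the vector $g_j'$ of Lemma A.1. At the end, reverse the momentum and the order of the noises:
$$T_{ab}\,\omega=(q^K,-p^K,g'_{2K},\dots,g'_1).$$
This map has three properties.

(i) *$T_{ab}$ is a bijection from $\Omega_{ab}$ onto $\Omega_{ba}$, with inverse $T_{ba}$.* The sequence of thermostat and RATTLE steps reads the same in both directions. By (A.4) and (II.6), the run with endpoints $(b,a)$ and input $T_{ab}\omega$ therefore visits the same states in reverse order, with opposite momenta. Its RATTLE steps are retraceable, and it restores each $g_j$. Hence $T_{ba}T_{ab}\omega=\omega$, and likewise with $a$ and $b$ exchanged.

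(ii) *$T_{ab}$ preserves $\mathrm d\omega$.* Each step preserves the product measure, by Lemma A.1 or A.2 with the remaining variables held fixed. So do the momentum reversal and the permutation of the noises.

(iii) *$\mathcal W=E(T_{ab}\omega)-E(\omega)$.* The thermostat steps conserve $E$ because $\Theta_q$ is orthogonal, and the final reversal conserves it too. Each RATTLE step changes $E$ by the corresponding term of (II.5).

Let $\varphi\ge0$ be a Borel function on $\mathbb R^d\times\mathbb R^d$, and write $q(\omega)$ for the position component of $\omega$. By (A.5) and (iii),
$$\begin{aligned}
\mathbb E\big[\varphi(Q_n,Q_{n+1})\mathbf 1_{\rm accept}\big]
=\iint c_K\int_{\Omega_{ab}}&\varphi\big(q(\omega),q(T_{ab}\omega)\big)\\
&\times\min\Big\{\rho(a,b)e^{-E(\omega)},\ \rho(b,a)e^{-E(T_{ab}\omega)}\Big\}\,\mathrm d\omega\,\mathrm da\,\mathrm db .
\end{aligned}$$
By (i) and (ii), the map $(a,b,\omega)\mapsto(b,a,T_{ab}\omega)$ is a measure-preserving involution of the domain of integration. It leaves $c_K$ and the minimum unchanged, and it exchanges the two arguments of $\varphi$. Thus
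$$\mathbb E\big[\varphi(Q_n,Q_{n+1})\mathbf 1_{\rm accept}\big]=\mathbb E\big[\varphi(Q_{n+1},Q_n)\mathbf 1_{\rm accept}\big].$$
On rejection, $Q_{n+1}=Q_n$. Hence $(Q_n,Q_{n+1})$ and $(Q_{n+1},Q_n)$ have the same law, which is the first assertion of Theorem II.1. Under the hypothesis of the second assertion, the check almost surely succeeds, so omitting it does not change this law. ∎

## Appendix B: Proof of Corollary III.1

For the first variant, note that $F$ appears only in Lemma A.2. There, $F(q)$ is constant when $\pi$ is differentiated in $q'$, and $F(q')$ is constant when $\pi'$ is differentiated in $q$. The proof therefore applies to any Borel $F$.

For the second variant, the input lies in $X(a,v_0^{ab})\times\mathbb R^{2Kd}$, and $p^0$ has density $(2\pi)^{-(d-\ell)/2}e^{-|P(q^0)p|^2/2}$ on $A(q^0,v_0^{ab})$. For $p\in A(q,v)$ we have
$$|p|^2=|P(q)p|^2+v^\top G(q)^{-1}v .$$
So (A.5) holds with $E$ replaced by
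$$E^*=E-\tfrac12\big|(\mathrm{Id}-P(q))p\big|^2 ,$$
and by (iii), $E^*(T_{ab}\omega)-E^*(\omega)$ is the corrected work (III.1). By (II.1), momentum reversal maps $X(b,v_K^{ab})$ onto $X(b,v_0^{ba})$, and it preserves $m$. Properties (i) and (ii) thus still hold, and the argument concludes as before. ∎
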